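\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Np}{N_{\mathrm{pole}}}
\newcommand{\Or}{\mathcal{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The number of poles needed to approximate the Fermi-Dirac function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study pole expansions of the Fermi-Dirac function on a spectral window that is symmetric about the chemical potential, with or without a gap. For every positive temperature, every gap and width, and every tolerance $\eps\le 1/10$, the least number of poles is shown to be one of two consecutive integers, which are given in terms of elliptic integrals. Interpolation at explicit nodes gives error at most $9\eps/4$ with at most one pole more than this least number. A less precise, two-term formula is obtained for gapless spectra that are bounded only from below.
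\end{abstract}

\maketitle

\section{Introduction}

For a Hermitian one-particle Hamiltonian $\boldsymbol H$ at inverse temperature $\beta$ and chemical potential $\mu$, the density matrix is
\[
\boldsymbol\rho=1-f\bigl(\beta(\boldsymbol H-\mu)\bigr),\qquad f(x)=\tanh(x/2).
\]
A pole expansion replaces $f$ by $c+\Re\sum_{j=1}^m\omega_j/(x-z_j)$. Each term costs one shifted inversion of $\boldsymbol H$, so one wants $m$ to be small. If the eigenvalues are known to satisfy $E_g\le|E-\mu|\le E_M$, with $E_g=0$ for a gapless system, the expansion has to be accurate on
\[
I=[-L,-\delta]\cup[\delta,L],\qquad \delta=\beta E_g,\quad L=\beta E_M,\quad 0\le\delta<L<\infty .
\]
Let $\Np(\eps)$ be the least $m$ for which there is a complex rational function $\varphi$ of degree at most $m$, without poles on $I$, such that $|f-\Re\varphi|\le\eps$ on $I$. Multiple poles and polynomial parts are allowed. Conjugate poles, which need no further inversion, are not counted.

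Polynomial expansions \cite{Goedecker} and continued fractions \cite{Ozaki} have a cost that grows like a power of $L$. Logarithmic growth was reached with multipoles in \cite{LLCE}. Lin, Lu, Ying and E \cite{LLYE} obtained it with simple poles, by adapting the conformal maps of \cite{HHT}. With $2Q$ poles their error is $\Or(e^{-cQ/\log L})$ in the gapless case and $\Or(e^{-\pi^2Q/(2\log(L/\delta)+3)})$ in the gapped case. Moussa \cite{Moussa} computed minimax approximations on half-lines $[-Y,\infty)$ and found that they need about a quarter as many poles. Empirically, degree $2\pi^{-2}\log(4/\eps)\log(\pi Y)$ is enough, conjugate poles included. He also asked for an analytic construction of nearly minimax accuracy. The best rigorous bound that we have found in the literature comes from the work of Beckermann, Bisch and Luce on Markov functions \cite[Corollary 2.4]{BBL}. Applied to $f(\sqrt t)/\sqrt t$, it gives about $\pi^{-2}\log(8/\eps)\log(4L/\pi)$ poles when $\delta=0$ and $L$ is large. All of these estimates are upper bounds.

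In this article we determine $\Np$ to within one pole, without passing to any limit. Let $K$ be the complete elliptic integral of the first kind, let $k'=\sqrt{1-k^2}$, and put
\[
\ell(k)=\frac{\pi K(k')}{2K(k)},\qquad s=\ell(\eps)=\log(4/\eps)+\Or(\eps^2).
\]
For $a>0$ and $k^2=(a^2+\delta^2)/(a^2+L^2)$, define
\begin{equation}\label{eq:ABC}
\begin{gathered}
A=\frac{K(k')}{\sqrt{a^2+L^2}},\qquad B=\frac{K(k)}{\sqrt{a^2+L^2}},\\
C=\int_0^a\frac{y^2\ud y}{\sqrt{(y^2+\delta^2)(y^2+L^2)(a^2-y^2)}},
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:M}
M(\eps)=\min_{a\ge2}\frac{sA+C}{2\pi B}.
\end{equation}
The minimum exists because $C/B\to\infty$ as $a\to\infty$. Our main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:main}
M(\eps)-\tfrac56<\Np(\eps)<M(\eps)+\tfrac76
\end{equation}
for all $0\le\delta<L$ and $0<\eps\le1/10$. Under the same assumptions, Theorem~\ref{thm:explicit} gives explicit interpolation nodes that yield error at most $9\eps/4$ with $\lceil M(\eps)\rceil$ poles. For the sets $I$, this is a construction of the kind Moussa asked for.

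When $\delta=0$ and $L\ge6s$, the count is $\pi^{-2}s\log(4eL/s)+\Or(1+s^3/L^2)$. For small $\eps$ this is below the earlier bounds by at least a term of order $s\log s$. When $\delta\ge2s/\pi$, the count agrees with Zolotarev's zero-temperature value to within $3/2$.

The explicit expansion is constructed in Section~\ref{sec:interp}, and \eqref{eq:main} is proved in Section~\ref{sec:best}. Section~\ref{sec:cases} evaluates $M$ and treats the half-line, with less precision. Section~\ref{sec:num} compares pole counts.

We shall use the following standard facts \cite[Chapter 5]{AVV}:
\begin{equation}\label{eq:ell}
\begin{gathered}
\log\frac{(1+k')^2}{k}<\ell(k)<\log\frac4k,\qquad
\ell(k)\,\ell\Bigl(\frac{1-k}{1+k}\Bigr)=\frac{\pi^2}2,\\
\ell'(k)=-\frac{\pi^2}{4kk'^2K(k)^2}.
\end{gathered}
\end{equation}

\section{Rational expansions based on interpolation}\label{sec:interp}

Throughout, $n=2m$, $z=x+iy$, and $\Omega$ is the open first quadrant. The Matsubara expansion reads
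\[
f(z)=zF(z^2),\qquad F(t)=\sum_{l\ge1}\frac4{t+y_l^2},\qquad y_l=(2l-1)\pi .
\]
We begin with the classical description of the rational interpolants of such a function. It goes back to Gonchar; see \cite[Section 6.1]{ST} and \cite{BBL}.

\begin{lemma}\label{lem:interp}
Given $0<x_1<\dots<x_n$, exactly one function $r(z)=zp(z^2)/q(z^2)$ with $\deg p<m$ and $\deg q\le m$ agrees with $f$ at the $x_j$. It has the form
\begin{equation}\label{eq:r}
r(z)=\sum_{j=1}^m\frac{\omega_jz}{z^2+\eta_j^2},\qquad \omega_j>0,\quad 0<\eta_1<\dots<\eta_m .
\end{equation}
The zeros of $f-r$ in $\Re z>0$ are the $x_j$, and they are simple.
\end{lemma}

\begin{proof}
The linear conditions $(qF-p)(x_j^2)=0$ have a real solution with $q\not\equiv0$. Put $\Pi(t)=\prod_j(t-x_j^2)$. The function $S=q(qF-p)/\Pi$ is $\Or(|t|^{-1/2})$ on the circles $|t|=(2\pi l)^2$, so it is the sum of its principal parts:
\[
S(t)=\sum_{l\ge1}\frac{4q(-y_l^2)^2}{\Pi(-y_l^2)}\,\frac1{t+y_l^2}.
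\]
The coefficients are nonnegative and not all zero. Hence $S$ has only negative zeros, $S'<0$ at each of them, and $tS(t)\not\to0$ as $t\to+\infty$. The last property forces $\deg q=m$.

At a zero of $q$ the function $(qF-p)/\Pi$ is analytic, so $S$ vanishes. The zero is therefore negative, and $q'(qF-p)<0$ there. Thus it is simple, and the residue $p/q'$ exceeds $qF/q'$, which is $0$ or $4$. This proves \eqref{eq:r}. The statement about zeros follows from $F-p/q=\Pi S/q^2$. Uniqueness follows by counting the zeros of the difference of two interpolants.
\end{proof}

For real $x$ we have $r(x)=\Re\sum_j\omega_j/(x-i\eta_j)$, so $r$ is an expansion with $m$ simple poles. For $m=0$ we take $r=0$.

\subsection{The phase on the imaginary axis}

By \eqref{eq:r}, $\Re r\ge0$ in the right half plane. Since $p$ and $q$ are coprime and $q(0)\ne0$, the polynomial $P(z)=q(z^2)+zp(z^2)$ has all its $n$ zeros in $\Re z<0$. Put
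\begin{equation}\label{eq:g}
b(z)=\frac{1-r}{1+r}=\frac{P(-z)}{P(z)},\qquad
g(z)=b(z)-e^{-z}=\frac{2(f-r)}{(1+f)(1+r)} .
\end{equation}
Write $b(iy)=e^{-i\theta(y)}$ with $\theta(0)=0$. Then $\tan(\theta/2)=r(iy)/i$ and $\theta'=2\Re(P'/P)(iy)\ge0$. The phase lag of $b$ behind $e^{-z}$ is
\[
\chi(y)=y-\theta(y).
\]
Its convexity is what will allow us to avoid asymptotic analysis. The first step of the proof is a use of Rolle's theorem, of a kind familiar from rational interpolation of the exponential \cite{BSW}.

\begin{lemma}\label{lem:convex}
On $[0,\infty)$ we have $0<\chi'\le1$, and $\chi$ is convex.
\end{lemma}

\begin{proof}
The polynomial
\[
W=P^2(b+b')=P(z)P(-z)-P(z)P'(-z)-P'(z)P(-z)
\]
is even and has degree $2n$. The function $e^xb(x)-1$ vanishes at $0,x_1,\dots,x_n$, so $W$ has $n$ distinct positive zeros. Hence all zeros of $W$ are real and nonzero. On the imaginary axis $b+b'=b\chi'$, so $\chi'$ never vanishes. It tends to $1$ at infinity, and so it is positive.

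The function $U=\log|W/P^2|$ is harmonic in $\Omega$. On the imaginary axis $W'/W$ is imaginary, so there $U=\log\chi'$ and $U_x=-\theta'=\chi'-1$. Thus $V=U_y$ satisfies
\begin{equation}\label{eq:robin}
V_x=\chi''=\chi'V\qquad\text{on the imaginary axis}.
\end{equation}
Now $V=-\Im(W'/W)+2\Im(P'/P)$. The first term is nonnegative in $\Omega$. The second is continuous on $\overline\Omega\cup\{\infty\}$ and vanishes on $[0,\infty]$. If $V$ took a negative value, it would therefore attain a negative minimum at a point $iy$ with $y>0$. At that point $V_x\ge0$, contrary to \eqref{eq:robin}. So $V\ge0$ and $\chi''\ge0$.
\end{proof}

The function $g$ has no zeros in $\Omega$ and tends to $1$ along the positive axis. Let $\log g$ be the branch in $\Omega$ that is real for large real $z$. Its imaginary part increases by $\pi$ each time we pass above a node from right to left, and by $\pi/2$ as we turn around the simple zero at the origin. Moreover $g(iy)=2i\sin(\chi/2)e^{-i(y-\chi/2)}$, and the zeros on the imaginary axis are simple. If all nodes lie in $(\delta,L)$, it follows that $\arg g=0$ on $(L,\infty)$, that $\arg g=n\pi$ on $(0,\delta)$, and that
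\begin{equation}\label{eq:bv}
|g(iy)|=\Bigl|2\sin\frac\chi2\Bigr|,\qquad
\arg g(iy)=n\pi+\frac\pi2-y+\frac\chi2+\pi\Bigl\lfloor\frac\chi{2\pi}\Bigr\rfloor .
\end{equation}

\subsection{A contour integral identity}

Fix $a>0$ and put
\[
R(z)=\sqrt{(z^2-\delta^2)(z^2-L^2)(z^2+a^2)},\qquad w(z)=|z/R(z)|,
\]
with the branch in $\Omega$ that is positive on $(L,\infty)$. The primitive of $z/R$ maps $\Omega$ onto a rectangle. The gapless construction of \cite{LLYE} has the same geometry, with the corner $ia$ at the first Matsubara pole. Here $a$ is free. The segment $[0,ia]$ plays the part of the saturated region in the constrained equilibrium problems of \cite{Rakhmanov,DS,BG}, although we use no results from that theory.

The substitution $t=z^2$ identifies the quantities \eqref{eq:ABC} as
\[
A=\int_\delta^Lw\ud x,\qquad B=\int_0^\delta w\ud x+B_1,\qquad C=\int_0^ay\,w(iy)\ud y,
\]
where $B_1=\int_0^aw(iy)\ud y$.

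Let $\Lambda$ be holomorphic in $\Omega$ and continuous up to the boundary, apart from isolated logarithmic singularities. Assume that it is real on $(L,\infty)$ and uniformly bounded on a sequence of quarter circles tending to infinity. Along the positively oriented boundary, $z\ud z/R$ equals $w|\mathrm dz|$ multiplied by $i$ on $i(a,\infty)$, by $-1$ on $i(0,a)\cup(0,\delta)$, by $-i$ on $(\delta,L)$, and by $1$ on $(L,\infty)$. The imaginary part of $\oint\Lambda z\ud z/R=0$ is therefore
\begin{multline}\label{eq:contour}
\int_a^\infty\Re\Lambda(iy)\,w(iy)\ud y-\int_\delta^L\Re\Lambda\;w\ud x\\
=\int_0^\delta\Im\Lambda\;w\ud x+\int_0^a\Im\Lambda(iy)\,w(iy)\ud y .
\end{multline}
The choice $\Lambda=1$ shows that $\int_a^\infty w(iy)\ud y=A$. The choice $\Lambda=\log g$ is allowed when the nodes lie in $(\delta,L)$, since $\Re g\ge1/2$ on the quarter circles $|z|=y_l$ for large $l$.

\subsection{Explicit nodes}

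Given $m\ge1$ and $a>0$, define
\begin{equation}\label{eq:Theta}
\Theta(x)=\int_x^Lw(u)\Bigl(\kappa+\frac2\pi\int_0^a\frac{|R(iy)|}{u^2+y^2}\ud y\Bigr)\ud u,\qquad \delta\le x\le L,
\end{equation}
where the real constant $\kappa$ is fixed by $\Theta(\delta)=n\pi$. We place the nodes at the zeros of $\cos\Theta$, in the manner of the weighted Chebyshev polynomials of Bernstein and Achieser \cite{Achieser}.

\begin{theorem}\label{thm:explicit}
Let $0\le\delta<L$, and suppose that $\sigma=(2\pi mB-C)/A$ satisfies $\sinh\sigma>2$. Then $\Theta$ is strictly decreasing. The interpolant $r$ at the $2m$ points where $\Theta=(j-\frac12)\pi$, $1\le j\le 2m$, satisfies
\begin{equation}\label{eq:explicit}
\max_I|f-r|\le\frac4{\sinh\sigma-2}.
\end{equation}
In particular, if $0<\eps\le1/10$, $m=\lceil M(\eps)\rceil$, and $a$ attains the minimum in \eqref{eq:M}, then the error is at most $9\eps/4$.
\end{theorem}

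\begin{proof}
Define $\Phi$ in $\Omega$ by $\Phi(L)=0$ and
\[
\Phi'(z)=\frac1{R(z)}\Bigl(\kappa z+\frac1\pi\int_{-a}^a\frac{|R(iu)|}{z-iu}\ud u\Bigr).
\]
The density $|R(iu)|$ is even, H\"older continuous, and zero at $\pm a$. Hence the bracket is continuous on $\overline\Omega$ and real on the real axis. For $\delta=0$ it is $\Or(|z|\log(1/|z|))$ at the origin. At $z=iy$ its real part is $|R(iy)|$ if $y<a$, and $0$ if $y>a$. It follows that $\Phi$ is continuous on $\overline\Omega\cup\{\infty\}$, with the following boundary values:
\begin{itemize}
\item $\Phi$ is real on $(L,\infty)$, $\Phi=i\Theta$ on $[\delta,L]$, and $\Im\Phi=n\pi$ on $[0,\delta]$;
\item on $i(0,a)$ we have $\Re\Phi'=-1$, and hence $\Im\Phi=n\pi-y$;
\item on $i[a,\infty)$ the real part of $\Phi$ is constant.
\end{itemize}
By \eqref{eq:contour} this constant is $\sigma$.

The minimum of $\Re\Phi$ is not attained in $\Omega$, nor, by reflection, on $(0,\delta)\cup(L,\infty)$. It is not attained on $i(0,a)$, nor at $0$ if $\delta>0$, because $\partial_x\Re\Phi=-1$ there. On the rest of the boundary $\Re\Phi$ is $0$ or $\sigma$. So $\Re\Phi>0$ in $\Omega$, and Hopf's lemma gives $\Theta'<0$ on $(\delta,L)$.

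The function $\cosh\Phi$ is real on the positive axis, and so extends to the right half plane. Its zeros there are exactly the nodes, and they are simple. Therefore
\[
\Lambda=\log\frac{g\sinh\sigma}{2\cosh\Phi}=\log g+\log\sinh\sigma-\Phi-\log(1+e^{-2\Phi})
\]
is holomorphic in the right half plane and real on $(0,\infty)$. On $i(0,a)$ we have $\Im\Lambda\ge0$, by \eqref{eq:bv} and $|\arg(1+e^{-2\Phi})|\le\pi/2$. On $i(a,\infty)$ we have $\Re\Lambda\le0$, since $|g|\le2$ and $|\cosh\Phi|\ge\sinh\sigma$.

These two inequalities say that $G(t)=\Lambda(\sqrt t)/\sqrt{t+a^2}$ has nonnegative imaginary part on the upper side of the negative axis. It has only logarithmic and inverse square root singularities there, and it is $\Or(|t|^{-1/2})$ on the circles $|t|=y_l^2$. Cauchy's formula gives
\[
G(t)=\frac1\pi\int_{-\infty}^0\frac{\Im G(\tau+i0)}{\tau-t}\ud\tau\le0\qquad(t>0).
\]
Hence $|g|\le2/\sinh\sigma$ on $[\delta,L]$. Since
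\[
|f-r|=\frac{2|g|}{(1+e^{-x})(1+e^{-x}+g)}\le\frac{2|g|}{1-|g|}
\]
there, and $f-r$ is odd, \eqref{eq:explicit} follows. In the last assertion $\sigma\ge s$, and \eqref{eq:ell} gives $e^s>3.979/\eps$. Thus $\sinh\sigma-2>1.78/\eps$.
\end{proof}

Once the nodes are known, the poles and weights are found by solving a linear system and factoring $q$. No Remez iteration is involved.

\section{Rational approximations with the fewest poles}\label{sec:best}

Let $\eps_m$ be the infimum of $\max_I|f-\Re\varphi|$ over the functions $\varphi$ of degree at most $m$ in the definition of $\Np$. We first show that it is attained by an interpolant. We then compute a weighted mean of $\log|g|$ for an arbitrary interpolant, and pass from the mean to the maximum by an averaging argument.

\subsection{The best approximation}

\begin{lemma}\label{lem:best}
For each $m\ge0$ we have $0<\eps_m<1$, and there is a function $r$ of the form \eqref{eq:r} with $\max_I|f-r|=\eps_m$. The error $f-r$ takes the values $\pm\eps_m$ alternately at $n+1$ positive points $u_0<\dots<u_n$ of $[\delta,L]$. If $\delta=0$, no real rational function of degree at most $2m$ has a smaller error.
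\end{lemma}

\begin{proof}
We first find an $r$ whose error attains its maximum modulus with alternating signs at $n+1$ points. For $m=0$ take $r=0$ and $u_0=L$.

Let $m\ge1$ and $\delta>0$. By Chebyshev's theorem \cite[Chapter II]{Achieser}, $f(\sqrt t)$ has a best approximation $\sqrt t\,p(t)/q(t)$ on $[\delta^2,L^2]$ with $\deg p<m$ and $\deg q\le m$. If $p=0$, the error has at least $m+1$ alternation points, which is impossible since $f>0$. Otherwise it has at least $2m+1-d$, where $d=\min(m-1-\deg p,\,m-\deg q)$ for $p/q$ in lowest terms. The error then has at least $2m-d$ positive zeros. By Lemma~\ref{lem:interp} with $m-d$ in place of $m$, it has exactly $2m-2d$. So $d=0$.

For $\delta=0$, take the function just found for a small gap $\delta'>0$. Its error on $[\delta',L]$ is positive and does not decrease as $\delta'\downarrow0$. Also $0\le f(x)\le x/2$ and $0\le r(x)\le\theta'(0)x/2\le x/2$ for $x\ge0$, by Lemma~\ref{lem:convex}. For small $\delta'$, adding $[0,\delta']$ therefore does not change the error.

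Suppose now that $\tilde r=\Re\varphi$ has a smaller error than $r$. Then $r-\tilde r$ alternates in sign at the $2n+2$ points $\pm u_j$, and so has $4m$ zeros outside $[-u_0,u_0]$. If $\tilde r$ has no pole in $(-u_0,u_0)$, there is one more zero, although $\deg(r-\tilde r)\le4m$. This also proves the last assertion of the lemma. If $\tilde r$ has a real pole, then $\varphi(z)$ and $\overline{\varphi(\bar z)}$ share that pole. Hence $\deg(r-\tilde r)\le4m-1$, which is again a contradiction. Finally, $\eps_m\le f(L)<1$.
\end{proof}

\subsection{The mean error of an interpolant}

Let $r$ be any interpolant with nodes in $(\delta,L)$. Inserting \eqref{eq:bv} into \eqref{eq:contour} gives, for every $a>0$,
\begin{equation}\label{eq:mean}
\int_\delta^L\log\frac1{|g|}\,w\ud x=2\pi mB-C+\frac\pi2B_1+J,
\end{equation}
where
\[
J=\int_0^a\Bigl(\frac\chi2+\pi\Bigl\lfloor\frac\chi{2\pi}\Bigr\rfloor\Bigr)w(iy)\ud y-\int_a^\infty\log\Bigl|2\sin\frac\chi2\Bigr|\,w(iy)\ud y .
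\]
Only $J$ depends on the nodes. From $K(k)\ge\pi/2$ we obtain the two estimates
\begin{gather}
w(iy)\le\frac{2B}{\pi\sqrt{y^2-a^2}}\qquad(y>a),\label{eq:w1}\\
\int_\delta^L\frac{a\,w(x)}{\sqrt{x^2+a^2}}\ud x=\frac{\pi a}{2\sqrt{(a^2+\delta^2)(a^2+L^2)}}\le B.\label{eq:w2}
\end{gather}

\begin{lemma}\label{lem:J}
For every $a>0$ we have $J\ge-1.02B$. If $\pi/3\le\chi(a)\le2$, then $J\le1.1B$.
\end{lemma}

\begin{proof}
Let $\Gamma(\alpha)=\int_0^\alpha\log|2\sin(u/2)|\ud u$. This function has period $2\pi$ and vanishes at $\pi$ and $2\pi$. It increases on $[\pi/3,5\pi/3]$ and decreases on the rest of the period. By Lemma~\ref{lem:convex}, $v(y)=w(iy)/\chi'(y)$ decreases strictly from $\infty$ to $0$ on $(a,\infty)$. For $a'\ge a$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int_{a'}^\infty\log\Bigl|2\sin\frac\chi2\Bigr|\,w(iy)\ud y
=\int_0^{v(a')}\bigl[\Gamma(\chi(v^{-1}(\tau)))-\Gamma(\chi(a'))\bigr]\ud\tau .
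\end{equation}

Let $a_2$ be the first point of $[a,\infty)$ at which $\chi\equiv5\pi/3\pmod{2\pi}$. For $a'=a_2$ the integral \eqref{eq:layer} is nonpositive. In $(a,a_2)$ the logarithm is positive only on an interval $(a_1,a_2)$, possibly empty, with $\chi(a_2)-\chi(a_1)\le4\pi/3$. By convexity $a_2/a_1\le\chi(a_2)/\chi(a_1)\le5$. The first integral in $J$ is nonnegative, so \eqref{eq:w1} gives
\[
J\ge-\frac{2\log2}{\pi}\operatorname{arccosh}(5)\,B\ge-1.02B .
\]

Now let $\alpha=\chi(a)\in[\pi/3,2]$. The first integral in $J$ is at most $B_1\le B$. Define $a_3$ by $\chi(a_3)=2\pi$, and use \eqref{eq:layer} with $a'=a$. Since $\Gamma\ge\Gamma(\alpha)$ on $[\alpha,2\pi]$, the integrand is nonnegative for $\tau\ge v(a_3)$. For smaller $\tau$ it is at least $\Gamma(\pi/3)-\Gamma(\alpha)\ge-(2-\pi/3)\log2$. Convexity gives $\chi'(a_3)\ge(2\pi-2)/(a_3-a)$, so $v(a_3)\le B/(\pi(\pi-1))$ by \eqref{eq:w1}. Therefore
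\[
J\le B+\frac{(2-\pi/3)\log2}{\pi(\pi-1)}B\le1.1B.\qedhere
\]
\end{proof}

\subsection{From the mean error to the maximum error}

Because the best approximation $r$ equioscillates, the nearby multiples $r/c$ are interpolants as well. We average \eqref{eq:mean} over this family.

\begin{proposition}\label{prop:two}
For every $m\ge0$ we have $m<M(\eps_m)+1/6$. If $\eps_m\le1/10$, then also $m>M(\eps_m)-5/6$.
\end{proposition}

\begin{proof}
Write $\eps=\eps_m$, $s=\ell(\eps)$ and $\Sigma=[1-\eps,1+\eps]$. Take $r$ from Lemma~\ref{lem:best} and put $\lambda=r/f\ge0$. Since $0<f<1$ on the positive axis, the values $\lambda(u_j)$ lie alternately below and above $\Sigma$. For each $c\in\Sigma$, the function $r/c$ thus interpolates $f$ at $n$ points of $(\delta,L)$. So \eqref{eq:mean} and Lemma~\ref{lem:J} apply to it. We mark the associated quantities with a subscript $c$. By \eqref{eq:g},
\begin{equation}\label{eq:gc}
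g_c(x)=(1-e^{-x})\,\frac{c-\lambda(x)}{c+r(x)} .
\end{equation}

Let $\nu$ be the Green equilibrium measure of $\Sigma$ in the right half plane. This is the probability measure with density proportional to
\[
\bigl[(c^2-(1-\eps)^2)((1+\eps)^2-c^2)\bigr]^{-1/2}.
\]
It satisfies
\begin{equation}\label{eq:green}
\int\log\Bigl|\frac{c+\lambda}{c-\lambda}\Bigr|\ud\nu(c)\le s\quad(\lambda\ge0),\qquad\text{with equality on }\Sigma .
\end{equation}
Indeed, after scaling $\Sigma$ to $[k_0,1]$, with $k_0=(1-\eps)/(1+\eps)$, the derivative of the left side is $\pi K(k_0')^{-1}[(k_0^2-\lambda^2)(1-\lambda^2)]^{-1/2}$ on $(0,k_0)$. It is zero on $(k_0,1)$ and negative beyond. The maximum is thus $\pi K(k_0)/K(k_0')$, which is $s$ by \eqref{eq:ell}.

Put $D(x)=-\int\log|g_c(x)|\ud\nu(c)$. Since $|g_c|\le2$, we may integrate \eqref{eq:mean} in $c$ and exchange the integrals:
\begin{equation}\label{eq:avg}
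\int_\delta^LDw\ud x=2\pi mB-C+\frac\pi2B_1+\int J_c\ud\nu(c).
\end{equation}

\emph{Upper bound for $m$.} Let $a\ge2$. Since $r\le\lambda$, \eqref{eq:gc} and \eqref{eq:green} give
\[
D(x)-s\le-\log(1-e^{-x})\le\log\coth\frac x2\le\frac12\log\Bigl(1+\frac{a^2}{x^2}\Bigr).
\]
The function $\frac12\log(1+a^2/z^2)$ has imaginary part $-\pi/2$ on $i(0,a)$ and negative real part on $i(a,\infty)$. By \eqref{eq:contour}, its integral against $w$ over $(\delta,L)$ is at most $\pi B_1/2$. Hence \eqref{eq:avg} and Lemma~\ref{lem:J} give
\[
2\pi mB\le sA+C+1.02B .
\]
This holds for all $a\ge2$, and $1.02<\pi/3$. The first assertion follows.

\emph{Lower bound for $m$.} Let $\eps\le1/10$. For a complex number $\lambda$ write
\[
\lambda=1+\eps X,\qquad X=\tfrac12(\zeta+\zeta^{-1}),\qquad|\zeta|\ge1,\qquad\lambda^*=1+\eps\Re\zeta^{-1}.
\]
Then $\lambda^*$ is a positive harmonic function of $\lambda$ off $\Sigma$, and it equals $\lambda$ on $\Sigma$. So the left side of
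\begin{equation}\label{eq:super}
\log|\zeta|+\int\log\frac{c+\lambda^*}{|c-\lambda|}\ud\nu(c)\ge s
\end{equation}
is continuous on the Riemann sphere, superharmonic off $\Sigma$, and equal to $s$ on $\Sigma$. The minimum principle proves \eqref{eq:super}.

Take $\lambda=\lambda(x)$ with $x\in(\delta,L)$, and put $\xi=e^{-x/2}$. From $|f-r|\le\eps$ we get $|X|\le1/f$, and hence $|\zeta|\le(1+\xi)/(1-\xi)$. Also
\[
\lambda^*-r=1-f+\eps\,(\Re\zeta^{-1}-fX),\qquad 1-f=\frac{2\xi^2}{1+\xi^2}\le\xi .
\]
The factor of $\eps$ is at most $1-f$ if $X\ge-1$, and at most $1-|\zeta|^{-1}\le2\xi$ if $X<-1$. Thus $\lambda^*-r\le1.2\,\xi$, while $c+r\ge0.9$. Combining this with \eqref{eq:gc} and \eqref{eq:super}, we find
\[
D(x)\ge s-h(x),\qquad h(x)=2\log(1+\xi)+\log(1+\tfrac43\xi).
\]
We have $h(x)\sqrt{1+x^2/4}\le5/2$. For $x\le1$ this follows from $h\le\log(28/3)$. For $x\ge1$ it follows from $h\le10\xi/3$, because $\xi\sqrt{1+x^2/4}$ is decreasing. By \eqref{eq:w2},
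\begin{equation}\label{eq:Dlow}
\int_\delta^LDw\ud x\ge sA-\tfrac52B\qquad\text{for all }a\ge2 .
\end{equation}

Now choose $a$ so that $\max_{c\in\Sigma}\chi_c(a)=2$. This is possible by continuity, and $a\ge2$ because $\chi_c(y)\le y$. From $\tan(\theta_c/2)=r(iy)/(ic)$ we get $c\,\partial_c\theta_c=-\sin\theta_c$. Hence $\chi_c(a)\ge2-\log(11/9)>\pi/3$ for all $c\in\Sigma$, and Lemma~\ref{lem:J} gives $J_c\le1.1B$. Together with \eqref{eq:avg} and \eqref{eq:Dlow}, this yields
\[
2\pi mB\ge sA+C-\Bigl(\frac\pi2+3.6\Bigr)B .
\]
Since $\pi/2+3.6<5\pi/3$, the second assertion follows.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
For all $0\le\delta<L<\infty$ and $0<\eps\le1/10$,
\[
M(\eps)-\tfrac56<\Np(\eps)<M(\eps)+\tfrac76 .
\]
Thus $\Np(\eps)$ is either $\lceil M(\eps)-5/6\rceil$ or the next integer. It is attained by an expansion with simple, purely imaginary poles and positive weights.
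\end{theorem}

\begin{proof}
Let $N=\Np(\eps)$. The function $M$ is decreasing and $\eps_N\le\eps$, so Proposition~\ref{prop:two} gives $N>M(\eps)-5/6$. If $N\ge1$, then $\eps_{N-1}>\eps$, and it gives $N-1<M(\eps)+1/6$. If $N=0$, the upper bound is trivial. The last statement is contained in Lemma~\ref{lem:best}.
\end{proof}

In particular, the expansion with $\lceil M(\eps)\rceil$ poles in Theorem~\ref{thm:explicit} uses at most $\Np(\eps)+1$ poles.

\section{Dependence on the temperature and the spectrum}\label{sec:cases}

In this section $0<\eps\le1/10$ and $s=\ell(\eps)$, so that $s>3$. We write \eqref{eq:M} as
\begin{equation}\label{eq:M2}
\pi^2M(\eps)=\min_{a\ge2}\Bigl(s\,\ell(k)+\frac{\pi C}{2B}\Bigr).
\end{equation}

\subsection{Gapped case}

At zero temperature $f$ becomes the sign function, and Zolotarev's solution \cite{Achieser} leads to the count
\[
M_0=\pi^{-2}\,\ell(\eps)\,\ell(E_g/E_M)<\pi^{-2}\log(4/\eps)\log(4E_M/E_g).
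\]

\begin{corollary}
Let $E_g>0$. At every temperature, $\Np(\eps)<M_0+3/2$. If $\beta E_g\,K(E_g/E_M)\ge s$, and in particular if $\beta E_g\ge2s/\pi$, then $\Np(\eps)>M_0-5/6$.
\end{corollary}

\begin{proof}
For $a=2$ we have $k\ge\delta/L$ and $C\le2B$. So $M\le M_0+1/\pi$, which gives the upper bound. For the lower bound, apply \eqref{eq:contour} to
\[
\Lambda(z)=\frac{sL}{K(\delta/L)}\int_L^z\frac{\ud u}{\sqrt{(u^2-\delta^2)(u^2-L^2)}} .
\]
Its real part is $0$ on $[\delta,L]$ and $s$ on the imaginary axis, and its imaginary part is $2\pi M_0$ on $[0,\delta]$. By hypothesis $|\Lambda'(iy)|\le1$, so $\Im\Lambda(iy)\ge2\pi M_0-y$. Hence $sA\ge2\pi M_0B-C$ for every $a$, and $M\ge M_0$.
\end{proof}

The threshold $2s/\pi$ lies below the value $\beta E_g\approx s$ at which $f$ comes within $\eps$ of the sign function on $I$.

\subsection{Gapless case}

\begin{corollary}\label{cor:gapless}
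Let $\delta=0$. For every $L>0$,
\[
\Np(\eps)<\frac s{\pi^2}\log\Bigl(4e\sqrt{1+L^2/s^2}\Bigr)+\frac76 .
\]
If $L\ge6s$, then
\[
\Bigl|M(\eps)-\frac s{\pi^2}\log\frac{4eL}s\Bigr|\le\frac{11s^3}{L^2}.
\]
\end{corollary}

\begin{proof}
Here $k=a/\sqrt{a^2+L^2}$ and $C=\arcsin k$. Comparing power series gives $1\le(\arcsin k)/k\le2K(k)/\pi\le1/k'$. With \eqref{eq:ell}, we obtain
\[
ak'\le\frac{\pi C}{2B}\le a,\qquad \log\frac{4L}a\le\ell(k)\le\log\frac4k .
\]
The choice $a=s$ in \eqref{eq:M2} proves both upper bounds.

For the lower bound, first let $a\le6s$. Then $ak'\ge a-108s^3/L^2$, and $s\log(4L/a)+a\ge s\log(4eL/s)$. If $6s\le a\le L$, the expression in \eqref{eq:M2} is at least $s\log(4L/a)+a/\sqrt2$. If $a\ge L$, it is at least $L/\sqrt2$. Both quantities are at least $s\log(4eL/s)$, because $\tau/\sqrt2\ge\log(4e\tau)$ for $\tau\ge6$.
\end{proof}

\subsection{Gapless spectrum bounded only from below}

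To compare with \cite{Moussa}, we now count all poles. Let $d(Z,\eps)$ be the least degree of a real rational function within $\eps$ of $f$ on an interval $Z$. By Lemma~\ref{lem:best}, $d([-L,L],\eps)$ is $2\Np(\eps)$ or $2\Np(\eps)-1$. Following Moussa, we relate the half-line to a symmetric interval by a M\"obius map. The map distorts $f$, and correcting the distortion costs poles. For this reason the remainder below is not bounded by a constant.

\begin{theorem}\label{thm:half}
For $0<\eps\le1/20$ and $Y\ge2s$,
\[
d([-Y,\infty),\eps)=\frac{2s}{\pi^2}\log\frac{8eY}{s}+\Or\Bigl(1+\frac s{\log(Y/s)}\Bigr),
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
Put $\gamma=(Y/s)^{1/10}$. We may assume that $\gamma$ exceeds a large absolute constant, since monotonicity in $Y$ then shows that all terms are $\Or(s)$ in the remaining range. Set $\eta=s\gamma^{-4}$ and $j=\lceil4+4s/\log\gamma\rceil$.

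Let $\phi$ be either $u/(1-u/2Y)$ on $Z=[-2Y,2Y)$, or its inverse $u/(1+u/2Y)$ on $Z=[-Y,\infty)$. The function $\psi(u)=\phi(u)-u$ satisfies $|\psi|\le\eta$ in the disc $|u|\le s\gamma^3$. Let $p$ be the Taylor polynomial of $e^{-\psi}$ of degree $2j-1$, and put
\[
X=\Bigl(\frac u{s\gamma^2}\Bigr)^{2j},\qquad G=\frac{p+X}{1+X}.
\]
For real $u$, let $\psi_0=\psi$ if $|u|\le s\gamma^3/2$ and $\psi_0=0$ otherwise. Cauchy's estimates give
\[
|p-e^{-\psi_0}|\le e^\eta(2/\gamma)^{2j}X\le(1-e^{-\eta})X .
\]
So $G$ is a convex combination of $e^{-\psi_0}$, with weight $1/(1+X)$, and a number in $[e^{-\eta},e^\eta]$. Thus $G=e^{-v}$ with $|v|\le\eta$ on the real line.

If $|u|\le s\gamma$, then $|v-\psi|\le e^{2\eta}\gamma^{-2j}\le\eta e^{-2s}$. At the other points of $Z$, both $u+v$ and $\phi(u)$ have the sign of $u$ and modulus at least $s\gamma/2$. Since $2e^{-s\gamma/2}\le\eta e^{-2s}$, we conclude that
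\[
|f(u+v)-f(\phi(u))|\le\eta e^{-2s}\qquad\text{on }Z .
\]

Suppose that $r$ is real and rational and $|f-r|\le\eps'$ on $Z$, where $e^{-2s}\le\eps'\le\eps$. Put $\tau=(1-G)/(1+G)=f(v)$ and $\tilde r=(r+\tau)/(1+r\tau)$. Then $\deg\tilde r\le\deg r+2j$. The addition formula for $\tanh$ and the inequality $\eps'e^\eta\le2$ give
\[
|\tilde r-f(u+v)|=\frac{(1-\tau^2)|r-f|}{(1+r\tau)(1+f\tau)}
\le\frac{e^\eta\eps'}{1-\eps'(e^\eta-1)/2}\le e^{2\eta}\eps' .
\]
Hence $\tilde r\circ\phi^{-1}$ is within $e^{3\eta}\eps'$ of $f$ on $\phi(Z)$, and by continuity on its closure. The two choices of $\phi$ give
\[
d([-2Y,2Y],\eps e^{3\eta})-2j\le d([-Y,\infty),\eps)\le d([-2Y,2Y],\eps e^{-3\eta})+2j .
\]
By \eqref{eq:ell}, $\eps e^{3\eta}\le1/10$ and $\ell(\eps e^{\pm3\eta})=s+\Or(\eta)$. Theorem~\ref{thm:main} and Corollary~\ref{cor:gapless}, with $L=2Y$, now give the stated main term. The error is $\Or(j+\eta\log\gamma+s\gamma^{-20})=\Or(1+s/\log\gamma)$.
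\end{proof}

\section{Numerical comparison}\label{sec:num}

Table~\ref{tab} lists pole counts for $\delta=0$ and error $10^{-6}$. The last three columns are evaluations of the bounds, not experiments. For Theorem~\ref{thm:explicit} we require the right side of \eqref{eq:explicit} to be at most $10^{-6}$. The contour column is taken from \cite[Table 2]{LLYE}, with $L$ identified with the parameter $\beta\Delta E$ used there. It refers to the density error of one Hamiltonian, so that comparison is only indicative.

\begin{table}[ht]
\centering
\begin{tabular}{r||c|c|c|c}
\toprule
$L$ & contour \cite{LLYE} & bound of \cite{BBL} & Theorem~\ref{thm:explicit} & $\Np$\\
\midrule
$4{,}208$ & 58 & 14 & 13 & 12 or 13\\
$67{,}328$ & 76 & 19 & 18 & 16 or 17\\
$1{,}077{,}248$ & 88 & 23 & 22 & 21 or 22\\
\bottomrule
\end{tabular}
\vspace{1em}
\caption{Number of poles for a gapless system at error $10^{-6}$.}\label{tab}
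\end{table}

At this tolerance the optimum is one to three poles below the bound of \cite{BBL}, and Theorem~\ref{thm:main} excludes any further saving. On the half-line with $Y=1000$, Moussa reports that degree $25$ gives an error which is $8.4\times10^{-8}$ in our normalization. For these data his empirical formula gives $28.8$, and the main term of Theorem~\ref{thm:half} gives $25.5$.

\section{Conclusion}

For spectral windows symmetric about the chemical potential and tolerances $\eps\le1/10$, we have determined the least number of poles to within one, at every positive temperature and for every gap. Interpolation at the nodes defined by \eqref{eq:Theta} comes within one pole of that number, at the price of a factor $9/4$ in the error. For the half-line we have proved only a two-term formula. We have not studied the computation of the interpolants in floating point arithmetic, for which see \cite{BBL}.

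\begin{thebibliography}{99}

\bibitem{Achieser} N.~I. Achieser. \emph{Theory of Approximation}. Ungar, New York, 1956.

\bibitem{AVV} G.~D. Anderson, M.~K. Vamanamurthy, and M.~Vuorinen. \emph{Conformal Invariants, Inequalities, and Quasiconformal Maps}. Wiley, New York, 1997.

\bibitem{BSW} L.~Baratchart, E.~B. Saff, and F.~Wielonsky. Rational interpolation of the exponential function. \emph{Canad. J. Math.}, 47:1121--1147, 1995.

\bibitem{BBL} B.~Beckermann, J.~Bisch, and R.~Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098, 2021.

\bibitem{BG} B.~Beckermann and A.~Gryson. Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. \emph{Constr. Approx.}, 32:393--428, 2010.

\bibitem{DS} P.~D. Dragnev and E.~B. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \emph{J. Anal. Math.}, 72:223--259, 1997.

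\bibitem{Goedecker} S.~Goedecker. Linear scaling electronic structure methods. \emph{Rev. Mod. Phys.}, 71:1085--1123, 1999.

\bibitem{HHT} N.~Hale, N.~J. Higham, and L.~N. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. \emph{SIAM J. Numer. Anal.}, 46:2505--2523, 2008.

\bibitem{LLCE} L.~Lin, J.~Lu, R.~Car, and W.~E. Multipole representation of the Fermi operator with application to the electronic structure analysis of metallic systems. \emph{Phys. Rev. B}, 79:115133, 2009.

\bibitem{LLYE} L.~Lin, J.~Lu, L.~Ying, and W.~E. Pole-based approximation of the Fermi-Dirac function. \emph{Chin. Ann. Math. Ser. B}, 30:729--742, 2009.

\bibitem{Moussa} J.~E. Moussa. Minimax rational approximation of the Fermi-Dirac distribution. \emph{J. Chem. Phys.}, 145:164108, 2016. arXiv:1605.03085.

\bibitem{Ozaki} T.~Ozaki. Continued fraction representation of the Fermi-Dirac function for large-scale electronic structure calculations. \emph{Phys. Rev. B}, 75:035123, 2007.

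\bibitem{Rakhmanov} E.~A. Rakhmanov. Equilibrium measure and the distribution of zeros of extremal polynomials of a discrete variable. \emph{Mat. Sb.}, 187(8):109--124, 1996.

\bibitem{ST} H.~Stahl and V.~Totik. \emph{General Orthogonal Polynomials}. Cambridge University Press, 1992.

\end{thebibliography}

\end{document}
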